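# Sharp correlation bounds for pairs of linear Galves–Löcherbach neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pair-replica-mean-field models estimate the covariance of two neurons by feeding them Poisson input. We ask how large this covariance can be, in these models and in the finite excitatory linear Galves–Löcherbach networks that they approximate. Let $\lambda_i$ be the stationary intensity of neuron $i$ and $a_i$ its mean drive. We obtain two results. (i) We find the best constant $\kappa$ in $|\mathrm{Cov}(\lambda_i,\lambda_j)|\le\kappa\sqrt{a_ia_j}$ for four classes of wiring. It is $1/2$ for an unconnected pair with Poisson input, and $2/\pi$ if neither neuron lies on a cycle or upstream of the other. It is $\sqrt{2/\pi}$ if one of the two has this property, and $1$ in general. For pairs without relaxation and with zero reset, these numbers are also the exact suprema of the correlation coefficient. For pairs without relaxation and with arbitrary resets, the correlation bounds hold with $0.69$ in place of $2/\pi$. (ii) A neuron lying on no cycle never fires faster than a non-relaxing neuron with the same reset under a constant drive of the same mean. Hence the thermodynamic mean-field rates are upper bounds in every acyclic network without relaxation.

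## 1. Introduction

In a linear Galves–Löcherbach (LGL) network, the stochastic intensity of a neuron adds up the spikes it receives and is reset when the neuron fires [1, 6]. Common input makes two such neurons covary, while their separate resets pull them apart. This work determines how much covariance can survive the resets.

### 1.1. Background

Baccelli and Taillefumier introduced the replica-mean-field (RMF) limit of LGL networks [1] and extended it to pairs of neurons [2]. In a pair-RMF limit, each pair receives independent Poisson spike trains with self-consistent rates. They observe in [2] that $\mathbb E[\lambda_i^2]$ is an elementary function of the mean rates, but find no such formula for $\mathbb E[\lambda_i\lambda_j]$. They compute this mixed moment from a system of Fredholm equations. They also show that the covariance of an isolated pair without relaxation is nonpositive.

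### 1.2. Aim and contributions

We ask what the mean rates and the wiring diagram alone imply about the mixed moment. The Cauchy–Schwarz inequality gives $|\mathrm{Cov}(\lambda_i,\lambda_j)|\le\sqrt{a_ia_j}$, where the drives $a_i,a_j$ are affine functions of the rates. We show that each neuron contributes its own factor to this bound. The factor is $1$ in general, $\sqrt{2/\pi}$ for a neuron on no cycle that is not upstream of its partner, and $\sqrt{1/2}$ if its input is moreover Poisson. The resulting constants
$$\tfrac12<\tfrac2\pi<\sqrt{\tfrac2\pi}<1$$
are optimal in their classes (Theorem 2.1). They do not depend on the size of the network or on its weights.

Without relaxation, these estimates lead to bounds on the correlation coefficient (Theorem 2.2). In particular, a pair-RMF model never assigns a correlation above $1/2$ to two unconnected non-relaxing neurons, although acyclic networks get arbitrarily close to $2/\pi$. The method also gives a sharp bound on the rate of a neuron that lies on no cycle (Theorem 2.3).

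### 1.3. Methodology

If a neuron lies on no cycle, we can condition on the activity upstream of it. The problem is then to bound the mean square of its conditional rate over all deterministic inputs. We do this with a weighted average of the quantiles of the conditional law. An input raises this functional by a fixed multiple of its weight. Spiking lowers it at a rate that we control by a Hardy-type inequality with a Gaussian weight. For Poisson input, a quadratic functional gives a smaller constant.

### 1.4. Structure

Section 2 states the results and reduces them to estimates on one neuron. Section 3 proves these estimates for arbitrary upstream activity, and Section 4 for Poisson input. Section 5 constructs networks that approach the constants.

### 1.5. Related work

The closest works are [1, 2]. In [1], simulations and an analysis under Poisson input indicate that the thermodynamic mean-field (TMF) limit overestimates rates. Theorem 2.3 proves this inequality for the true dynamics of acyclic networks without relaxation, where inputs are in general neither Poisson nor independent.

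Correlation transfer in integrate-and-fire pairs has been computed for weak shared noise [8] and for strong shared noise [5]. Exact voltage moments under synchronous input are derived in [3]. These works treat prescribed input statistics. We know of no earlier sharp bound that is uniform over the upstream network.

Several of our tools are classical: storage functions [9], rank-dependent averages [10], the Gaussian isoperimetric profile [4], the ground-state substitution for Hardy inequalities, and the cluster representation of self-exciting processes [7].

## 2. The stationary covariance of a pair

This section recalls the model (Section 2.1), states the results (Section 2.2), and conditions on the upstream activity (Section 2.3).

### 2.1. Linear Galves–Löcherbach models

There are finitely many neurons, and neuron $i$ spikes with stochastic intensity $\lambda_i$. Between spikes, $\dot\lambda_i=(b_i-\lambda_i)/\tau_i$. A spike of $l\ne i$ raises $\lambda_i$ by $\mu_{il}\ge0$, and a spike of $i$ resets $\lambda_i$ to $r_i$. We assume $0\le r_i\le b_i$ and $0<\tau_i\le\infty$, so the boundary values $b_i=0$ and $\tau_i=\infty$ are allowed. The case $\tau_i=\infty$ is called *without relaxation*.

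We consider any stationary regime with $\lambda_i\ge r_i$ and finite rates $\beta_i=\mathbb E\lambda_i$. Such a regime exists when all resets are positive [1]. Set
$$x_i=\lambda_i-r_i,\qquad \bar x_i=\mathbb Ex_i,\qquad \gamma_i=\frac{b_i-r_i}{\tau_i},\qquad a_i=\gamma_i+\sum_{l\ne i}\mu_{il}\beta_l .$$
We call $a_i$ the *drive* of $i$.

*Rate conservation* is the fact that the generator, applied to a test function, has zero stationary mean. For $\min(x_i,n)$ it gives $\mathbb E[\lambda_i\min(x_i,n)]\le a_i$. Second moments are therefore finite, which justifies all the test functions used below. For $x_i$ it gives the second-moment formula of [1, 2]:
$$a_i=\mathrm{Var}\,\lambda_i+\beta_i\bar x_i+\bar x_i/\tau_i. \tag{2.1}$$

Draw an edge $l\to i$ when $\mu_{il}>0$. Neuron $l$ is *upstream* of $i$ if a directed path leads from $l$ to $i$. A neuron is *open-loop* if it lies on no directed cycle. A *source* is a neuron without incoming edges and with $r=b$. Sources emit independent Poisson processes.

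### 2.2. Main results

**Theorem 2.1.** *For distinct neurons $i,j$, we have $|\mathrm{Cov}(\lambda_i,\lambda_j)|\le\kappa\sqrt{a_ia_j}$ in each of the following cases.*

| Case | Assumption | $\kappa$ |
|---|---|---|
| (A) | $i,j$ are unconnected and receive input only from sources | $1/2$ |
| (B) | $i,j$ are open-loop and neither is upstream of the other | $2/\pi$ |
| (C) | $j$ is open-loop and not upstream of $i$ | $\sqrt{2/\pi}$ |
| (D) | none | $1$ |

*None of these constants can be lowered.*

**Theorem 2.2.** *Suppose that $\tau_i=\tau_j=\infty$ and that $\lambda_i,\lambda_j$ have positive variances. Let $\rho$ be their correlation coefficient.*

1. *In case (A), $|\rho|\le1/2$.*
2. *In case (B), $|\rho|\le0.69$. If $r\le(1-2/\pi)\beta$ for both neurons, then $|\rho|\le2/\pi$.*
3. *In case (C), $|\rho|\le\sqrt{0.69}$. If $r_j\le(1-2/\pi)\beta_j$, then $|\rho|\le\sqrt{2/\pi}$.*

*Over networks with $r_i=r_j=0$, the supremum of $\rho$ in each of the four cases equals $\kappa$.*

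A neuron without relaxation, with reset $r$ and with an intensity growing at constant speed $a$, fires at rate
$$F(r,a)=\Big(\int_0^\infty e^{-rt-at^2/2}\,dt\Big)^{-1},\qquad F(r,0)=r .$$
The TMF equations of a network without relaxation are $\beta_i^{\rm TMF}=F\big(r_i,\sum_l\mu_{il}\beta_l^{\rm TMF}\big)$.

**Theorem 2.3.** *Every open-loop neuron satisfies $\beta_j\le F(r_j,a_j)$, and $F$ cannot be replaced by a smaller function. In an acyclic network without relaxation, $\beta_j\le\beta_j^{\rm TMF}$ for all $j$.*

Case (A) excludes synapses within the pair. The next bound allows them, and extends the sign result of [2] to relaxation and to one-sided drive.

**Proposition 2.4.** *Suppose that $i$ and $j$ receive input only from each other and from sources. Let $e_i=a_i-\mu_{ij}\beta_j$ and $e_j=a_j-\mu_{ji}\beta_i$ be their external drives. Then $\mathrm{Cov}(\lambda_i,\lambda_j)\le\min(e_i,e_j)$.*

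### 2.3. Conditioning on the upstream activity

Let $j$ be open-loop. Choose a set $U$ of neurons that omits $j$ and contains every neuron upstream of $j$ or of a member of $U$. Let $\mathcal G$ be generated by the spikes and intensities of $U$ at all times.

Realize the network by thinning independent Poisson measures, one per neuron. After any given time, $U$ evolves as a function of its present state and its own Poisson measures. Hence, given $\mathcal G$, the process $x_j$ is that of a single neuron with deterministic input. Let $\pi_t$ be the conditional law of $x_j(t)$, and let $m_j(t)$ be its mean. Both are stationary processes, and $\mathbb Em_j=\bar x_j$.

We drop the index when only one neuron is involved. For $x,y,u\ge0$, put $z=x+y+2r$ and
$$H(x,y)=\frac{xy}{z},\qquad D=x\,\partial_xH+y\,\partial_yH,\qquad H^{\rm s}_u(x,y)=H(x+u,y+u)-H(x,y),$$
with $H=D=0$ if $z=0$. Since $H$ vanishes on both axes, the spikes of two copies of the neuron contribute exactly $-zH=-xy$ to the generator applied to $H$. For a kernel $f$ and a signed measure $\sigma$ with finite first moment, write $f[\sigma]=\iint f\,d\sigma\,d\sigma$.

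**Lemma 2.5.** *We have $H[\sigma]\ge0$ and $D[\sigma]\ge0$. If $\sigma$ has total mass zero, then $H^{\rm s}_u[\sigma]\le0$.*

*Proof.* With $\xi_t(x)=xe^{-(x+r)t}$, we have
$$H=\int_0^\infty\xi_t(x)\xi_t(y)\,dt,\qquad D=\int_0^\infty(1+2rt)\,\xi_t(x)\xi_t(y)\,dt .$$
This proves the first two claims. For the third, let $\delta(t)=\int e^{-tx}\sigma(dx)$, so that $\delta(0)=0$ and $H[\sigma]=\int_0^\infty e^{-2rt}\delta'^2\,dt$. Shifting $\sigma$ by $u$ and integrating by parts gives
$$\int_0^\infty e^{-2(r+u)t}(\delta'-u\delta)^2\,dt=\int_0^\infty e^{-2(r+u)t}\big(\delta'^2-u(u+2r)\delta^2\big)\,dt\le H[\sigma].\qquad\square$$

**Lemma 2.6.** *In case (C), $U$ can be chosen so that $\mathrm{Cov}(\lambda_i,\lambda_j)=\mathrm{Cov}(\lambda_i,m_j)$. In case (B), a common $U$ can be chosen so that $\mathrm{Cov}(\lambda_i,\lambda_j)=\mathrm{Cov}(m_i,m_j)$.*

*Proof.* In case (C), let $U$ consist of $i$ and all neurons upstream of $i$ or $j$. Then $j\notin U$ and $\lambda_i$ is $\mathcal G$-measurable.

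In case (B), let $U$ consist of all neurons upstream of $i$ or $j$. It contains neither of them. We must show that the conditional covariance vanishes.

Fix the input of one neuron, and let $f_t(x)$ be its mean state at time $t$ when started from $x$. Let $\sigma_t$ be the difference between its laws started from $x$ and from $0$. By Lemma 2.5, inputs do not increase $H[\sigma_t]$. The same holds for the drift $\gamma$, which is an infinitesimal shift, and for the decay, which contributes $-D[\sigma_t]/\tau$. Spiking contributes $-(f_t(x)-f_t(0))^2$. Therefore
$$\int_0^\infty\big(f_t(x)-f_t(0)\big)^2dt\le H(x,x)\le x/2. \tag{2.2}$$

Given $\mathcal G$ and their initial states, $i$ and $j$ evolve independently. Hence
$$\mathrm{Cov}\big(x_i(t),x_j(t)\mid\mathcal G\big)=\mathrm{Cov}\big(f^i_t(x_i(0)),f^j_t(x_j(0))\mid\mathcal G\big).$$
By Cauchy–Schwarz and (2.2), the expected absolute value of this quantity has integral at most $\sqrt{\bar x_i\bar x_j}/2$ over $t\ge0$. By stationarity it does not depend on $t$, so it is zero. $\square$

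## 3. Analysis of an open-loop neuron

We first prove an inequality for random variables (Section 3.1) and turn it into bounds on the conditional mean (Section 3.2). Section 3.3 gives a complementary estimate for large resets.

### 3.1. A Hardy inequality with Gaussian weight

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. For $s\ge0$, set
$$R(s)=\frac{\bar\Phi(s)}{\varphi(s)}=\int_0^\infty e^{-st-t^2/2}dt,\qquad \omega(s)=-R'(s)=1-sR(s).$$
The function $\omega$ decreases from $1$ to $0$, and $\omega'=s\omega-R$.

Fix $\theta\ge0$. Parametrize $p\in(0,1]$ by $p=\bar\Phi(s)/\bar\Phi(\theta)$ with $s\ge\theta$, and define the increasing weight $w(p)=\omega(s)$, with $w(0)=0$. A primitive of $\varphi-s\bar\Phi$ is $\frac12\big(s\varphi-(1+s^2)\bar\Phi\big)$, so
$$c_\theta:=\int_0^1w\,dp=\frac12\Big(1+\theta^2-\frac{\theta}{R(\theta)}\Big).$$
We also set $C_\theta=\frac12R(\theta)\big(R(\theta)+\theta\omega(\theta)\big)$. In particular, $c_0=1/2$ and $C_0=\pi/4$.

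**Lemma 3.1.** *Every nonnegative square-integrable random variable $Z$ satisfies*
$$\int_0^\infty w\big(\mathbb P(Z>v)\big)\,\mathbb E[Z;Z>v]\,dv\ \ge\ C_\theta\,(\mathbb EZ)^2 .$$

*Proof.* Let $q$ be the nonincreasing quantile function of $Z$, so that $q(p)>v$ if and only if $p<\mathbb P(Z>v)$. Let $M(p)=\int_0^pq$. The integrand is the increasing function $wM$ evaluated at $\mathbb P(Z>v)$. By Fubini's theorem, the left side equals
$$\int_0^1(wM)'q\,dp=\int_0^1\big(wq^2+w'Mq\big)\,dp .$$

Put $I=\varphi(s)/\bar\Phi(\theta)$, so that $dp/ds=-I$ and $dI/ds=-sI$. Put $B=(R+s\omega)/(2I)$. Differentiating with respect to $p$ gives
$$w'=\frac{R-s\omega}{I},\qquad 2B=w'+\frac{2sw}{I},\qquad B'=-\frac{s^2w}{I^2}.$$
It follows that
$$wq^2+w'Mq-(BM^2)'=w\Big(q-\frac{sM}{I}\Big)^2\ge0 .$$
The function $pB=R(R+s\omega)/2$ is bounded, and $M(p)^2\le p\int_0^pq^2=o(p)$. Thus $BM^2\to0$ as $p\to0$. Integration gives the lower bound $B(1)M(1)^2=C_\theta(\mathbb EZ)^2$. $\square$

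Equality holds when $q$ is proportional to $s$, that is, for a rescaled normal variable conditioned to exceed $\theta$. For $\theta=r/\sqrt a$, this is the stationary intensity under constant drive $a$, which explains the choice of $w$.

### 3.2. Dissipation of the quantile functional

**Proposition 3.2.** *An open-loop neuron satisfies $\mathbb Em^2\le2a/\pi$ and $\beta\le F(r,a)$.*

*Proof.* If $a=0$, then (2.1) gives $x=0$ and there is nothing to prove. Assume $a>0$ and work conditionally on $\mathcal G$. Let $Q_t(v)=\pi_t((v,\infty))$ and $W(p)=\int_0^pw$. Define
$$S_t=\int_0^\infty W(Q_t(v))\,dv,\qquad \Gamma_t=\int_0^\infty w(Q_t(v))\int_{(v,\infty)}(x+r)\,\pi_t(dx)\,dv .$$
We have $0\le S_t\le m(t)$. An input of weight $u$ shifts $\pi_t$ by $u$, so it raises $S_t$ by exactly $c_\theta u$.

Consider an interval $(t,t+h]$ without input. The deterministic flow over this interval is $\phi_h(v)=\phi_h(0)+e^{-h/\tau}v$, with $0\le\phi_h(0)\le\gamma h$. A trajectory that spikes during the interval ends at or below $\phi_h(0)$. Hence, for $v\ge0$,
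$$Q_{t+h}(\phi_h(v))=Q_t(v)-P_h(v),$$
where $P_h(v)$ is the conditional probability that $x(t)>v$ and that a spike occurs in the interval. Changing variables gives
$$S_{t+h}\le c_\theta\gamma h+\int_0^\infty W\big(Q_t(v)-P_h(v)\big)\,dv .$$
As $h\to0$, $P_h(v)/h$ tends to $\int_{(v,\infty)}(x+r)\,\pi_t(dx)$. By Fatou's lemma, the upper right derivative of $S_t$ is at most $c_\theta\gamma-\Gamma_t$.

Between inputs, $S_t$ and $m(t)$ are continuous. Suppose that $\Gamma_t\ge\Psi(m(t))$ for a quadratic polynomial $\Psi$. Integrate over $[0,1]$, add the jumps, and take expectations. Since $\mathbb ES_1=\mathbb ES_0$, we obtain
$$\mathbb E\,\Psi(m)\le c_\theta\,a. \tag{3.1}$$

First take $\theta=0$ and apply Lemma 3.1 to the law $\pi_t$. This gives $\Gamma_t\ge\frac\pi4m(t)^2$, so (3.1) reads $\mathbb Em^2\le2a/\pi$.

Next take $\theta=r/\sqrt a$ and apply Lemma 3.1 to the conditional law of $x+r$. The levels $v<r$ contribute $r\omega(\theta)(m+r)$, so
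$$\Gamma_t\ge C_\theta(m+r)^2-r\omega(\theta)(m+r).$$
By (3.1) and Jensen's inequality,
$$C_\theta\beta^2-r\omega(\theta)\beta-c_\theta a\le0 .$$
This quadratic in $\beta$ has exactly one positive root. Substituting $F(r,a)=\sqrt a/R(\theta)$ shows that the root is $F(r,a)$. $\square$

*Proof of Theorem 2.3.* The first inequality is in Proposition 3.2. The TMF bound follows by induction along the acyclic graph, because $F$ increases with $a$.

For optimality, feed a non-relaxing neuron by $n$ sources of unit rate and weight $a/n$. Its spikes form a renewal process with mean interval
$$\int_0^\infty\exp\Big(-rt-n\int_0^t(1-e^{-as/n})\,ds\Big)dt,$$
which tends to $1/F(r,a)$ as $n\to\infty$. $\square$

The open-loop assumption is needed. In an isolated pair without relaxation and with zero resets, the two neurons fire alternately. Then $\beta_j^2/a_j=\mu_{ij}/(\mu_{ij}+\mu_{ji})$, which can exceed $2/\pi$.

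### 3.3. Arbitrary reset values

When $r$ is close to $\beta$, the drive in (2.1) can be much larger than the variance. We then need a direct comparison with $\mathbb Ex^2$.

**Proposition 3.3.** *An open-loop neuron without relaxation satisfies $\mathbb Em^2\le0.69\,\mathbb Ex^2$.*

*Proof.* If $r=0$, then $a=\mathbb Ex^2$ and Proposition 3.2 applies. Let $r>0$. Let $X,X'$ be copies of the state process that are independent given $\mathcal G$. In this proof, write $x=\max(X,X')$, $y=\min(X,X')$ and $d=x-y$.

Inputs leave $d$ unchanged. Rate conservation for $\chi(d)=d^2/(d+r)$ therefore gives $\mathbb EG=0$, where
$$G=(x+r)\chi(y)+(y+r)\chi(x)-(x+y+2r)\chi(d).$$
Expanding, we find $G=2xy-x^2+y^2-E$, with
$$E=\frac{rdy}{d+r}\Big(\frac{d(x+2r)}{(x+r)(y+r)}-2\Big).$$
Since $d(x+2r)\le(x+r)(d+r)$,
$$E\le\frac{rdy\,(d-2y-r)}{(y+r)(d+r)}\le y\,(x-3y)_+\le\frac{x^2}{12}.$$
Now $\mathbb E[xy]=\mathbb Em^2$ and $\mathbb E[x^2+y^2]=2\,\mathbb EX^2$. Hence
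$$2\,\mathbb Em^2+\tfrac{25}{12}\,\mathbb Ey^2\le\tfrac{13}{6}\,\mathbb EX^2. \tag{3.2}$$

Let $q$ be the nonincreasing quantile function of $\pi_t$. Then $\mathbb E[y^2\mid\mathcal G]=2\int_0^1pq^2\,dp$. Cauchy–Schwarz gives $m^2\le\log8\,\int_0^1(p+\frac17)q^2\,dp$, and therefore
$$\mathbb Ey^2\ge\frac{2}{\log 8}\,\mathbb Em^2-\frac27\,\mathbb EX^2 .$$
Substituting in (3.2) yields
$$\Big(2+\frac{25}{6\log8}\Big)\mathbb Em^2\le\frac{58}{21}\,\mathbb EX^2 .$$
The ratio of the two coefficients is $0.6898\ldots$ $\square$

## 4. Pairs with Poisson input

Section 4.1 improves the single-neuron estimate under Poisson input and completes the upper bounds. Section 4.2 treats synapses within the pair.

### 4.1. The constant one half

**Proposition 4.1.** *A neuron that receives input only from sources satisfies $\mathrm{Var}\,m\le\frac12(a-\beta\bar x)$.*

*Proof.* Denote the weights and rates of the sources by $\mu_l$ and $\beta_l$. For a function $g$ of $u\ge0$ with $g(0)=0$, put
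$$\mathcal Ng=\gamma\,g'(0+)+\sum_l\beta_l\,g(\mu_l).$$
This functional is linear, preserves inequalities, and satisfies $\mathcal N[u]=a$.

*Step 1: two copies.* Let $X,X'$ be independent copies given $\mathcal G$, so that they share their input. Let $Y$ be a fully independent copy of $X$, with its own input. Put
$$H^{\rm p}_u(x,y)=H(x+u,y)+H(x,y+u)-2H(x,y).$$
Rate conservation for $H$, applied to each of the two pairs, gives
$$\mathbb Em^2+\frac1\tau\mathbb ED(X,X')=\mathcal N\,\mathbb EH^{\rm s}_u(X,X'),\qquad \bar x^2+\frac1\tau\mathbb ED(X,Y)=\mathcal N\,\mathbb EH^{\rm p}_u(X,Y). \tag{4.1}$$
The possible singularity of $H$ at the origin does not affect the drift terms, because $X>0$ almost surely when $\gamma>0$.

For any of our kernels $f$, we have $\mathbb Ef(X,X')-\mathbb Ef(X,Y)=\mathbb Ef[\pi_0-\mathbb E\pi_0]$. Lemma 2.5 then shows that
$$\mathbb EH^{\rm s}_u(X,X')\le\mathbb EH^{\rm s}_u(X,Y),\qquad \mathbb ED(X,X')\ge\mathbb ED(X,Y)\ge0. \tag{4.2}$$

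*Step 2: shared versus private input.* For $z>0$, direct computation gives
$$H^{\rm s}_u+\frac{ru}{z+2u}=\frac u2+\frac{u\,[(x-y)^2+2r(x+y)]}{2z(z+2u)},\qquad H^{\rm p}_u=\frac{u\,[x^2+y^2+2r(x+y)]}{z(z+u)}.$$
Hence
$$H^{\rm s}_u\le\frac u2+\frac12H^{\rm p}_u-\frac{ru}{z+2u},$$
and this also holds at $z=0$. Since $\mathbb E[X+Y+2r]=2\beta$, combining it with (4.1), (4.2) and Jensen's inequality yields
$$\mathbb Em^2\le\frac a2+\frac{\bar x^2}2-\frac r2\,\mathcal N\Big[\frac{u}{\beta+u}\Big], \tag{4.3}$$
where the last term is absent if $r=0$.

*Step 3: the reset term.* Suppose $r>0$. Let $L(t)=\mathbb Ee^{-tX}$ and $\psi(t)=\mathcal N[1-e^{-tu}]$. Rate conservation for $e^{-tX}$ gives
$$\psi L=\mathbb E\big[(X+r)(1-e^{-tX})\big]+\frac t\tau\,\mathbb E\big[Xe^{-tX}\big]\ge\beta-rL+L' .$$
Divide by $L$, integrate against $\beta e^{-\beta t}dt$, and integrate $L'/L$ by parts. Because $1/L+\log L\ge1$, we get
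$$\mathcal N\Big[\frac{u}{\beta+u}\Big]\ge\beta\int_0^\infty\beta e^{-\beta t}\Big(\frac1L+\log L\Big)dt-r\ge\beta-r=\bar x .$$
Now (4.3) gives $\mathrm{Var}\,m\le\frac12(a-\bar x^2-r\bar x)=\frac12(a-\beta\bar x)$. $\square$

*Proof of the upper bounds in Theorems 2.1 and 2.2.* By (2.1), $\mathrm{Var}\,\lambda\le a$ for every neuron. Proposition 3.2 gives $\mathrm{Var}\,m\le2a/\pi$ for an open-loop neuron, and Proposition 4.1 gives $\mathrm{Var}\,m\le a/2$ under Poisson input. Case (A) is contained in case (B). The bounds of Theorem 2.1 thus follow from Lemma 2.6 and Cauchy–Schwarz.

Without relaxation, $a=\mathrm{Var}\,\lambda+\beta\bar x$. Proposition 4.1 becomes $\mathrm{Var}\,m\le\frac12\mathrm{Var}\,\lambda$. Proposition 3.3 gives $\mathrm{Var}\,m\le0.69\,\mathrm{Var}\,\lambda$. Proposition 3.2 gives
$$\mathrm{Var}\,m\le\tfrac2\pi\mathrm{Var}\,\lambda+\bar x\big(\tfrac2\pi\beta-\bar x\big),$$
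and the last term is nonpositive when $r\le(1-2/\pi)\beta$. The bounds of Theorem 2.2 follow in the same way. $\square$

### 4.2. Interacting pairs

*Proof of Proposition 2.4.* Let $\mathcal A$ generate the motion of $x_j$ under relaxation and source input alone, without resets. Suppose first that $r_j+e_j>0$. Let $T(y)$ be the mean time to the first spike of $j$ under this motion, started from $y$. The function $T$ is finite and decreasing, and it solves $\mathcal AT-(y+r_j)T=-1$.

Put $\beta^0=1/T(0)$ and $g=1-T/T(0)$. Then $g$ is nondecreasing, $g(0)=0$, $0\le g\le1$, and
$$\mathcal Ag-(y+r_j)\,g=\beta^0-(y+r_j). \tag{4.4}$$
If $r_j=e_j=0$, the same properties hold with $\beta^0=0$ and $g=\mathbf 1_{(0,\infty)}$.

Now return to the interacting pair. Spikes of $i$ can only increase $g(x_j)$, so rate conservation for $g(x_j)$ and (4.4) give $\beta_j\ge\beta^0$.

The test function $x_i\,g(x_j)$ vanishes after a spike of either neuron, whatever the internal weights. Source input and drift raise its first factor at mean rate at most $e_i$, and $g\le1$. Rate conservation and (4.4) therefore give
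$$0\le\mathbb E\big[x_i(\beta^0-\lambda_j)\big]+e_i .$$
Thus $\mathbb E[x_i\lambda_j]\le\bar x_i\beta_j+e_i$, that is, $\mathrm{Cov}(\lambda_i,\lambda_j)\le e_i$. Exchanging $i$ and $j$ completes the proof. $\square$

## 5. Extremal networks

All four constants are approached by networks that are silent except for rare bursts. Section 5.1 reduces their analysis to a single burst, Section 5.2 gives the constructions, and Section 5.3 draws consequences.

### 5.1. Rare bursts

Take one source of rate $\varepsilon$, and let all other neurons have $r=b=0$. Attach to each delivered spike of weight $\mu$ an independent clock with hazard $\mu e^{-t/\tau}$, where $\tau$ belongs to the receiving neuron. A neuron fires when a clock started since its last spike rings, and its other clocks are then cancelled. This reproduces the LGL dynamics.

Without cancellations, each source spike would generate a branching cluster, as in [7]. The actual spikes form a subset of these clusters. We call the response of the silent network to one source spike a *burst*. Let $\Lambda_i$ be the expected total weight delivered to $i$ during a burst, and let $J=\mathbb E\int_0^\infty x_ix_j\,dt$ over a burst.

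**Lemma 5.1.** *If the branching cluster has finite mean size, there is a stationary regime with finite rates, and*
$$\lim_{\varepsilon\to0}\frac{a_i}{\varepsilon}=\Lambda_i,\qquad\lim_{\varepsilon\to0}\frac{a_j}{\varepsilon}=\Lambda_j,\qquad \liminf_{\varepsilon\to0}\frac{\mathrm{Cov}(\lambda_i,\lambda_j)}{\varepsilon}\ge J .$$

*Proof.* Cluster durations have finite mean. The time intervals occupied by the clusters therefore form an $M/G/\infty$ queue, which empties infinitely often. Applying the cancellation rule within each busy period defines a stationary regime, whose rates are $O(\varepsilon)$.

As $\varepsilon\to0$, a given cluster overlaps no other with probability tending to one, and it then evolves as a burst. The weight it delivers is at most a constant times its size. Campbell's formula gives the first two limits by dominated convergence, and it gives $\liminf\varepsilon^{-1}\mathbb E[x_ix_j]\ge J$ by Fatou's lemma. Finally, $\beta_i\beta_j=O(\varepsilon^2)$. $\square$

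In all the examples below, $i$ and $j$ have zero reset and no relaxation. Since $\mathrm{Var}\,\lambda\le a$, it suffices to make $J/\sqrt{\Lambda_i\Lambda_j}$ approach $\kappa$. This proves optimality in both Theorem 2.1 and Theorem 2.2.

### 5.2. The four constructions

**Case (A).** Connect the source to $i$ and $j$ with unit weights. During a burst, the two states equal $1$ until independent unit exponential times. Thus $J=1/2$ and $\Lambda_i=\Lambda_j=1$.

**Case (B).** Connect the source with unit weights to $n$ relay neurons without relaxation. Connect each relay to $i$ and $j$ with weight $\Lambda/n$. Then $\Lambda_i=\Lambda_j=\Lambda$. Moreover $J=\mathbb E\int m^2\,dt$, where $m$ is the mean of $x_i$ given the relay spikes.

The relays fire at independent unit exponential times. With probability tending to one as $n\to\infty$, the cumulated input stays within $1/2$ of $\Lambda(1-e^{-t})$ at all times. We work on this event.

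Fix $\ell>0$, and consider the block $[k\ell,(k+1)\ell]$ with $\alpha_k=\Lambda e^{-(k+1)\ell}$. Within the block, $x_i\ge(\alpha_ks-1)_+$, where $s$ is the time since the last spike or the start of the block, whichever is later. The spike count in the block therefore dominates that of a renewal process with mean interval
$$M_k=\frac1{\alpha_k}+\sqrt{\frac{\pi}{2\alpha_k}} .$$
Wald's identity gives $\int m\,dt\ge\ell/M_k-1$ over the block. By Cauchy–Schwarz, the block contributes at least $(\ell/M_k-1)_+^2/\ell$ to $\int m^2dt$. As $\Lambda\to\infty$, this is asymptotic to $\frac2\pi\ell\alpha_k$. Hence
$$\liminf_{\Lambda\to\infty}\,\liminf_{n\to\infty}\frac J\Lambda\ge\frac2\pi\sum_{k\ge0}\ell e^{-(k+1)\ell},$$
and the right side tends to $2/\pi$ as $\ell\to0$.

**Case (C).** A *loop with failure probability $\delta$* on a neuron is an auxiliary neuron that receives a large weight $V$ from it, has relaxation time $V^{-1}\log(1/\delta)$, and projects back with unit weight. Each clock of the auxiliary neuron rings with probability $1-\delta$, after a delay of order $1/V$.

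Connect the source to $i$ with unit weight, put such a loop on $i$, and connect $i$ to $j$ with weight $\eta$. The branching cluster has finite mean size. Let $V\to\infty$, coupling the auxiliary delays by scaling. The burst converges almost surely. The delivered weights converge in mean by domination, and Fatou's lemma applies to $J$. We may therefore compute with instantaneous loops.

In this limit, $x_i=1$ until the first failure, which occurs at an exponential time $T$ of mean $1/\delta$. We have $\Lambda_i=1/\delta$ and $\Lambda_j=\eta/\delta$. Also $J=\mathbb E\int_0^Tx_j\,dt$ is the expected number of spikes of $j$ before $T$.

Before $T$, the input to $j$ is a Poisson process of rate $1-\delta$, independent of $T$. The spikes of $j$ then form a renewal process with mean interval
$$M=\int_0^\infty\exp\Big(-(1-\delta)\int_0^t(1-e^{-\eta s})\,ds\Big)dt .$$
Wald's identity gives $1/\delta\le M(J+1)$, so
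$$\frac{J}{\sqrt{\Lambda_i\Lambda_j}}\ge\frac{1/M-\delta}{\sqrt\eta}.$$
Let $\delta\to0$ and then $\eta\to0$. Since $\sqrt\eta\,M\to\sqrt{\pi/2}$, the right side tends to $\sqrt{2/\pi}$.

**Case (D).** Add to the last network a loop on $j$ with failure probability $\delta'$, and again pass to instantaneous loops. After a spike of $j$, its state returns to $1$ with probability $1-\delta'$. Under the Poisson input, its first interval has mean $M$ and its later intervals have mean at most $1+\delta'M$. Wald's identity gives
$$1/\delta\le M+J(1+\delta'M).$$
After $T$, neuron $j$ fires at most $1/\delta'$ times on average. Hence $\Lambda_j\le\eta/\delta+J+1/\delta'$, and
$$\frac{J}{\sqrt{\Lambda_i\Lambda_j}}\ge\frac{\delta J}{\sqrt{\eta+\delta J+\delta/\delta'}} .$$
The right side increases with $\delta J$. Letting $\delta\to0$, then $\delta'\to0$, then $\eta\to0$ gives the lower bound $1$. This completes the proofs of Theorems 2.1 and 2.2. $\square$

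### 5.3. Consequences and remaining questions

A pair-RMF constituent made of two unconnected neurons falls under case (A), whatever its self-consistent input rates. Without relaxation, its correlation is at most $1/2$. The acyclic networks of case (B) have true correlations arbitrarily close to $2/\pi$. No choice of Poisson rates or input weights can close this gap.

The bounds also constrain the wiring. Two open-loop neurons always satisfy (C) in at least one order. Thus, if two neurons without relaxation have $|\rho|>\sqrt{0.69}\approx0.83$, at least one of them lies on a directed cycle.

Two constants remain undetermined. The first is the best correlation bound in case (B) without relaxation and with unrestricted resets, which we have only placed between $2/\pi$ and $0.69$. The second is the best $\kappa$ for a Poisson-driven pair with internal synapses. For such pairs we have proved Proposition 2.4, and the bound (C) when the connection goes one way.
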